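# On weighing coins with a small probability of failure

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Each of $n$ coins is either genuine or false, and a scale reports the number of false coins in any set we choose. All the sets must be chosen in advance. Thus we choose an $s\times n$ matrix $M$ of zeros and ones, and have to recover $x\in\{0,1\}^n$ from $Mx$. Let $A(n)$ be the least $s$ for which this is always possible. In a second problem we are told instead in how many places $x$ agrees with each row of $M$, and the corresponding minimum is $B(n)$. All logarithms are to the base 2.

Erdős and Rényi [1] showed that $A(n)$ and $B(n)$ are at least $(2-o(1))n/\log n$, and that a random matrix with $(\log 9+o(1))n/\log n$ rows solves both problems. They also studied the least numbers $s_A(n,p)$ and $s_B(n,p)$ of rows which determine a uniformly random $x$ with probability at least $p$. Again using random matrices, they proved that both numbers are asymptotic to $2n/\log n$. Their paper ends by contrasting the random method with constructive ones. We shall determine how far the random method goes, and compare it with a method whose answers can be decoded quickly.

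Put

$$S(c)=\frac{2n}{\log (cn)} .$$

A smaller $c$ means more weighings. The explicit schemes of Lindström [2] and of Cantor and Mills [3] always succeed, can be decoded in polynomial time, and use

$$\frac{2n}{\log n-\log\log n+O(1)}$$

weighings. Recently Cohen [4] proved $B(n)\ge S(\pi/8+o(1))$, improving the entropy bound $S(\pi e/8+o(1))$. His Appendix F.4 also implies $s_B(n,p)\le S(\pi/4-o(1))$, by a random choice and without an efficient decoder.

We prove in § 2 and § 3 (Theorems 1 and 2) that for every fixed $0<p<1$

$$s_A(n,p),\ s_B(n,p)=\frac{2n}{\log n+\log(\pi e/8)+o(1)}, \tag{1.1}$$

and that **this number is attained by a randomized scheme which is constructed and decoded in polynomial time.** Together with Cohen's bound, (1.1) shows that certainty costs at least $(2\log e-o(1))\,n/\log^2 n$ additional weighings.

In § 4 we turn to uniformly random matrices. They also attain (1.1) (Theorem 3). To determine *every* $x$, however, they need

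$$\frac{n\log 9}{\log(\pi n/3)+o(1)} \tag{1.2}$$

rows, and the transition takes place within a bounded number of rows (Theorem 4). So the constant $\log 9$ of [1] is the exact limit of the method used there.

In § 5 we ask whether the answers to random weighings can be decoded. The known polynomial-time methods need a number of rows of order $n$; see [5]. We assume the standard hardness hypothesis for Learning with Errors (LWE), which follows from the worst-case quantum hardness of lattice problems. Under this hypothesis we prove (Theorem 5) that for

$$\pi e/32<c<\pi e/8 \tag{1.3}$$

**the answers to $S(c)$ random weighings determine a random $x$ with probability tending to 1, but every polynomial-time algorithm finds $x$ with probability tending to 0.** The scheme of § 2 finds $x$ in polynomial time from the same number of weighings. In § 6 we obtain a gap of the same kind when only $n^\theta$ coins are false (Theorem 6). To our knowledge, no such gap for exact answers and uniform zero-one matrices has previously been derived from a worst-case assumption.

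Our results fall short of two natural goals. They do not determine the second-order term of $A(n)$ itself. Also, the range (1.3) has width only of order $n/\log^2 n$, so they do not decide whether decoding is hard with $(2+\delta)n/\log n$ random rows for fixed $\delta>0$.

The two problems can be treated together. Let $\mathbf 1$ denote a vector of ones and $|x|$ the number of ones in $x$. Put $\varepsilon=2x-\mathbf 1$, and let $W$ arise from $M$ by replacing each 0 by $-1$. The answers in the second problem are equivalent to $W\varepsilon$, and

$$W\varepsilon=4Mx-2M\mathbf 1+(n-2|x|)\mathbf 1. \tag{1.4}$$

Hence the two kinds of answers are equivalent once $|x|$ is known. A row of ones reveals $|x|$ in either problem.

We write $H$ for the binary entropy function and $\|\cdot\|$ for the Euclidean norm. Besides the inequalities of Chebyshev, Hoeffding and Azuma, we use three standard facts.

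**(a)** The numbers $\beta_k=2^{-k}\binom{k}{\lfloor k/2\rfloor}$, $k\ge1$, are non-increasing. They satisfy $\beta_k\le\min\big(1/2,\sqrt{2/(\pi k)}\big)$ and $\beta_k^2=\frac{2}{\pi k}(1+O(1/k))$. A sum of $k$ nonzero numbers with independent random signs takes any given value with probability at most $\beta_k$ (Erdős [6]).

**(b)** Let $V$ be a sum of $m<N$ independent symmetric variables with values in $[-h,h]$. Then

$$\mathbf E\exp\frac{V^2}{2h^2N}\le\Big(\frac N{N-m}\Big)^{1/2}.$$

This follows by averaging $\mathbf Ee^{tV}\le e^{t^2h^2m/2}$ over a normally distributed $t$.

**(c)** A ball of radius $\rho$ in $\mathbb R^s$ has volume at most $(2\pi e\rho^2/s)^{s/2}$.

## § 2. An upper estimate for $s_A(n,p)$ and $s_B(n,p)$

We use Lindström's device [2] (see also [7]) of indexing the rows by sets, so that alternating sums of the answers isolate small blocks of coins. In his scheme the coins of a block receive the weights $1,2,4,\dots$, and most of them contribute little to the size of the block sum. We give all of them nearly the largest possible weight and keep the powers of two in the low binary digits. These digits leave a short list of candidates, which the high digits then separate. The few blocks that remain ambiguous are repaired by an outer code, as in Forney's concatenated codes [8].

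Fix $c<c_0<c_1<\pi e/8$ and put

$$s=\lceil S(c_0)\rceil,\quad d=\Big\lfloor\log\frac{s}{(\log n)^{3/4}}\Big\rfloor,\quad r=\lceil s/2^d\rceil,\quad m=\lfloor s/r\rfloor,\quad k=rd/2 .$$

Then $d\sim\log n$, the number $r$ has order $(\log n)^{3/4}$, and

$$(1-2/r)2^d\le m\le 2^d,\qquad 2^dk\sim n .$$

Let $\mathcal D$ be a family of $m$ subsets of $\{1,\dots,d\}$ which is closed under taking subsets. Call a set $a$ *central* if $\big||a|-d/2\big|\le d^{3/5}$. To each central $a\in\mathcal D$ we assign a block of

$$k_a=\big\lfloor r\big(|a|+\tfrac12\log(c_1k)\big)\big\rfloor=(1+o(1))k$$

coins.

We first check that there is room for $n$ coins. All but a fraction $2\exp(-2d^{1/5})$ of the $2^d$ sets are central. By symmetry, $|a|-d/2$ has sum zero over all central sets. Its sum over the central members of $\mathcal D$ is therefore at least $-(2^d-m)d^{3/5}=-o(m)$. Hence

$$\sum_a k_a\ge \frac{rm}{2}\big(d+\log(c_1k)-o(1)\big)=\frac s2\big(\log(c_1n)-o(1)\big)\ge n .$$

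The sum is also at most $2n$. We fill the surplus places with imaginary genuine coins, whose contribution to every answer is known.

**Lemma 1.** *There is a constant $\gamma>0$ such that the following holds for large $n$. For each central $a$ we can sample in polynomial time an $r\times k_a$ integer matrix $Z$, with entries of absolute value at most $2^{|a|-1}$, such that*

1. *for any $y$, all solutions $x\in\{0,1\}^{k_a}$ of $Zx=y$ can be listed in time $n^{o(1)}$;*
2. *for each fixed $x\in\{0,1\}^{k_a}$, the probability that $Zx'=Zx$ for some other $x'\in\{0,1\}^{k_a}$ is at most $e^{-\gamma r}$.*

**Proof.** Let $h$ be a large fixed power of two and $\delta>0$ a small constant. Define $Q=2^\ell$ by $Qh=2^{|a|-1}$. We take

$$Z=R+QC,$$

where $R$ and $C$ are independent and are chosen as follows.

The matrix $R$ has $r\ell$ *pivot* columns, namely $2^t$ times the $i$-th unit vector for $0\le t<\ell$ and $1\le i\le r$. Its other $f=k_a-r\ell$ columns, the *free* ones, have independent entries uniform in $\{0,\dots,Q-1\}$. The entries of $C$ are independent and uniform in $\{\pm(h-1),\pm(h-2)\}$. Their variance $\sigma^2$ satisfies $h-2\le\sigma\le h$.

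The entries of $Z$ have absolute value at most $Qh$, as required. Further,

$$2^f\le(4h^2c_1k)^{r/2},\qquad f=O(r\log\log n)=o(\sqrt k). \tag{2.1}$$

Once the free coordinates of $x$ are guessed, the pivot coordinates can be read from $Zx \bmod Q$ as binary digits. This gives $2^f=n^{o(1)}$ candidates, each of which can be tested. The first assertion follows.

Now fix $x$. The candidates obtained from $Zx$ depend on $R$ but not on $C$. A wrong guess differs from the truth by $\pm1$ in some free coordinate, so the pivot part of its candidate is uniformly distributed. Since $r\ell=(1-o(1))k_a$, Hoeffding's inequality shows that, except with probability $2^fe^{-\delta^2k}\le e^{-r}$, every wrong candidate differs from $x$ in at least $(1/2-\delta)k_a$ places. Fix an $R$ for which this holds.

Put $Y=C\varepsilon$, where $\varepsilon=2x-\mathbf 1$. The variables $Y_i^2/(\sigma^2k_a)$ are independent and non-negative, with mean 1 and second moment at most 4. Using $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we find that

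$$\|Y\|^2\ge(1-\delta)\sigma^2k_ar \tag{2.2}$$

except with probability $e^{-\delta^2r/8}$.

Let $x'$ be a wrong candidate at distance $D$ from $x$. Write $Y=U+V$, where $U=C(x-x')$ is the contribution of the $D$ places in which they differ. The vectors $U$ and $V$ are independent. If $Zx'=Zx$, then $U$ equals the fixed vector $R(x'-x)/Q$, whose entries are at most $f+1=o(\sqrt k)$ in absolute value. Together with (2.2) this forces

$$\|V\|^2\ge(1-2\delta)\sigma^2k_ar .$$

The entries of $C$ have a lattice distribution of span 1. By the local limit theorem, each coordinate of $U$ takes a prescribed value with probability at most $(1+o(1))(2\pi\sigma^2D)^{-1/2}$. To $V$ we apply (b), with $N=k_a$, and Markov's inequality. The probability that both (2.2) and $Zx'=Zx$ hold is then at most

$$\left(\frac{1+o(1)}{2\pi\sigma^2D}\cdot\frac{k_a}{D}\cdot e^{-(1-2\delta)\sigma^2/h^2}\right)^{r/2}.$$

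By (2.1), the sum of these probabilities over all wrong candidates is at most

$$\left((1+o(1))\,\frac{8c_1}{\pi}\cdot\frac{h^2}{\sigma^2(1-2\delta)^2}\cdot e^{-(1-2\delta)\sigma^2/h^2}\right)^{r/2}.$$

As $h\to\infty$ and $\delta\to0$, the constant in the bracket tends to $8c_1/(\pi e)<1$. A suitable choice of $h$ and $\delta$ proves the lemma. ∎

Choose such a matrix $Z_a$ for every block. For each entry $z_{ij}$ of $Z_a$, choose a function $\varphi_{ij}$ from the subsets of $a$ to $\{\pm1\}$ which agrees with $(-1)^{|u|}$ on exactly $2^{|a|-1}+z_{ij}$ sets $u$. Then

$$\sum_{u\subseteq a}(-1)^{|u|}\varphi_{ij}(u)=2z_{ij}.$$

The rows of our sign matrix $W$ are indexed by the $rm\le s$ pairs $(i,u)$ with $1\le i\le r$ and $u\in\mathcal D$. If coin $j$ belongs to block $a$, its entry in row $(i,u)$ is $\varphi_{ij}(u\cap a)$.

For a block $a$ form the $r$ numbers

$$\sum_{u\subseteq a}(-1)^{|u|}(W\varepsilon)_{(i,u)}\qquad(1\le i\le r). \tag{2.3}$$

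A block $a'$ with $a\not\subseteq a'$ contributes nothing to (2.3), because adding or removing a fixed element of $a\setminus a'$ pairs off its terms. Block $a$ contributes $2Z_a\varepsilon_a$. Thus (2.3) yields $Z_ax_a$ as soon as all blocks with $|a'|>|a|$ are known.

Call a block *ambiguous* if $Z_ax_a$ does not determine $x_a$. The expected number of coins in ambiguous blocks is at most $2ne^{-\gamma r}$. So with probability tending to 1 there are at most $n/\log^4n$ such coins.

Put $t=2\lceil n/\log^4n\rceil$. For each $w=0,\dots,d$ choose $t$ independent uniform subsets of the coins in the blocks with $|a|=w$. For each subset add a row which is $-1$ on it and $+1$ elsewhere, and add also a row of ones. These rows reveal the number of false coins in each subset. The total number of rows is now

$$S(c_0)+O(n/\log^3n)\le S(c).$$

We decode in order of decreasing $w$. At level $w$ we compute all the $Z_ax_a$ and use Lemma 1 to solve the unambiguous blocks. The $t$ subsets of this level, read modulo 2, then give linear equations for its remaining coins. The coefficients are uniform and independent of the matrices $Z_a$. If at most $t/2$ coins remain, the equations have a unique solution except with probability $2^{-t/2}$, and Gaussian elimination finds it. If the solution is not unique, we report failure.

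Because of the row of ones, the same matrix serves for both problems. We have proved the following.

**Theorem 1.** *Let $0<c<\pi e/8$ and let $n$ be large. There is a random matrix with at most $S(c)$ rows, which can be sampled in polynomial time, and for either problem a deterministic polynomial-time decoder, with the following properties. The decoder either returns the correct $x$ or reports failure. For each fixed $x$ the probability of failure tends to 0, uniformly in $x$.*

Averaging over $x$, we obtain a fixed matrix which determines all but $o(2^n)$ of the vectors $x$. This gives the upper estimate in (1.1).

## § 3. A lower estimate for $s_A(n,p)$ and $s_B(n,p)$

We adapt the second moment argument of Moser [9] so that it applies to every $p>0$.

Let $c>\pi e/8$, let $\delta>0$ be small, and let $W$ be any sign matrix with $s=\lfloor S(c)\rfloor$ rows. Put $G=WW^{T}+\delta nI$. The matrix $P=W^TG^{-1}W$ has rank at most $s$ and eigenvalues in $[0,1]$. For uniform $\varepsilon$, the variable $\varepsilon^TP\varepsilon$ therefore has mean at most $s$ and variance at most $2s$. Hence, with probability $1-O(1/s)$, the vector $y=W\varepsilon$ satisfies

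$$y^TG^{-1}y\le(1+\delta)s. \tag{3.1}$$

By (1.4), for given $|x|$ the vector $y$ lies in a single coset of $4\mathbb Z^s$. The cubes $y+[-2,2)^s$ around the points of this coset are disjoint. If $y$ satisfies (3.1) and $n$ is large, its cube lies in the ellipsoid $v^TG^{-1}v\le(1+2\delta)s$, since $G\succeq\delta nI$.

The trace of $G$ is $(1+\delta)ns$, so $\det G\le((1+\delta)n)^s$. By (c), the number of possible pairs $(|x|,y)$ satisfying (3.1) is at most

$$(n+1)\Big((1+\delta)(1+2\delta)\frac{\pi en}{8}\Big)^{s/2}.$$

For small $\delta$ this is $o(2^n)$, because $(cn)^{s/2}\le2^n$. The pair $(|x|,y)$ determines the answers in both problems, and a decoding rule is correct for at most one $x$ belonging to each pair. We obtain the following result, which completes the proof of (1.1).

**Theorem 2.** *Let $c>\pi e/8$. In either problem, the probability of recovering a uniformly random $x$ from at most $S(c)$ rows tends to 0, uniformly over all matrices and all decoding rules.*

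## § 4. Two thresholds for random matrices

In this section $M$ is uniformly distributed among all $s\times n$ zero-one matrices. For even $k$ let $N_k=\binom nk\binom k{k/2}$, and put

$$s^*=\max\Big\{\frac{\log N_k}{\log(1/\beta_k)}:\ k\text{ even},\ n/2\le k\le n\Big\}.$$

**Theorem 3.** *Let $0<c<\pi e/8$ and $s\ge S(c)$. In either problem, a given $x$ is determined by its answers with probability tending to 1, uniformly in $x$.*

**Theorem 4.** *The number $s^*$ has the form (1.2). In either problem, the probability that $M$ determines every $x$ tends to 1 if $s\ge s^*+4$, and tends to 0 if $s\le s^*-1$.*

Both proofs use the following estimate.

**Lemma 2.** *Fix $0<\eta'<\eta$. Suppose that $s\ge2\eta n/\log n$ and $0\le a_D\le\min\big((2n)^D,2^{\eta'n}\big)$. Then*

$$n\sum_{D=1}^n a_D(1.1\,\beta_D)^s\to0 .$$

**Proof.** For $D\le n/\log^3n$ we have $a_D\le2^{o(s)}$ and $1.1\beta_D\le0.55$. For larger $D$ we have $(1.1\beta_D)^s\le D^{-s/2}\le2^{-(\eta-o(1))n}$. ∎

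Call $x'\ne x$ a *companion* of $x$ if all coordinates of $W(x-x')$ are equal. By (1.4), two vectors with the same answers in either problem are companions. A given $x'$ at distance $D$ is a companion with probability at most $(n+1)\beta_D^s$. Lemma 2 therefore gives the following.

**Lemma 3.** *Fix $0<\alpha<1/2$ and $\eta>H(\alpha)$, and let $s\ge2\eta n/\log n$. With probability tending to 1, uniformly in $x$, a given $x$ has no companion within distance $\alpha n$.*

**Proof of Theorem 3.** We may take $s=\lceil S(c)\rceil$. Let $\delta>0$ be small. By Lemma 3 we need only consider companions at a distance $D\ge(1/2-\delta)n$.

The coordinates of $Y=W\varepsilon$ are independent, with mean 0, variance $n$ and fourth moment at most $3n^2$. So with probability tending to 1,

$$\|Y-t\mathbf 1\|^2\ge(1-\delta)ns\quad\text{for all real }t. \tag{4.1}$$

For a given $x'$ write $Y=U+V$ with $U=W(x-x')$. As in Lemma 1, $U$ and $V$ are independent. If $x'$ is a companion and (4.1) holds, then $U$ is a multiple of $\mathbf 1$ and $\|V\|^2\ge(1-\delta)ns$. By (a) and (b), this has probability at most

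$$(n+1)\Big(\frac{2}{\pi D}\cdot\frac nD\cdot e^{-(1-\delta)}\Big)^{s/2}\le(n+1)(c'n)^{-s/2},\qquad c'=\frac{\pi e^{1-\delta}(1-2\delta)^2}{8}.$$

Choose $\delta$ so that $c'>c$. There are at most $2^n\le(cn)^{s/2}$ vectors $x'$, and the theorem follows. ∎

**Proof of Theorem 4.** We have $N_k\le3^n$ for all $k$, and $N_k\ge3^n/n^{O(1)}$ when $k=2n/3+O(1)$. Also $\log(1/\beta_k)=\frac12\log(\pi k/2)+O(1/n)$ for $k\ge n/2$. A maximizing $k$ must therefore satisfy $N_k=3^{n-o(n)}$, so that $k=(2/3+o(1))n$. These facts give (1.2).

For $s\ge s^*+4$ we use the union bound of [1]. The probability of failure is at most

$$\sum_{k=1}^n\binom nk2^k\beta_k^s .$$

The terms with $k\le n/2+1$ are covered by Lemma 2, since $3/2<\log3$. For even $k\ge n/2$ the term equals $N_k\beta_k^{s-1}\le\beta_k^3=O(n^{-3/2})$. For odd $k>n/2+1$ it is at most twice the preceding term. So the sum tends to 0.

For the converse we use the second moment method, as in the study of random partitions and of discrepancy [10, 11]. It is enough to take $s=\lfloor s^*\rfloor-1$. Let $k$ attain the maximum, and write $N=N_k$ and $\beta=\beta_k$.

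Consider the $N$ vectors $z$ which have $k/2$ entries $1$, $k/2$ entries $-1$, and zeros elsewhere. Let $X$ count those with $Wz=0$. Such a vector also has $Mz=0$ and is a difference of two zero-one vectors. Hence $X>0$ implies failure in both problems. We have $\mathbf EX=N\beta^s\ge1/\beta\to\infty$.

Fix $z$, and let $P(z')$ be the probability that one random sign row is orthogonal to both $z$ and $z'$. By Chebyshev's inequality it suffices to prove

$$\frac{\mathbf EX^2}{(\mathbf EX)^2}=\frac1N\sum_{z'}\Big(\frac{P(z')}{\beta^2}\Big)^s\le1+o(1). \tag{4.2}$$

Let $n_1,n_2,n_3,n_4$ count the indices $j$ for which $(z_j,z'_j)$ is $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$, $\pm(1,-1)$, respectively. Then $n_1=n_2$. Put

$$D=2n_1+\min(n_3,n_4),\qquad\rho=(n_3-n_4)/k .$$

Thus $D$ is the Hamming distance from $z'$ to the nearer of $\pm z$. We divide the $z'$ into three classes.

*First class: $D\le n/20$.* The vectors $z'=\pm z$ contribute $2/\mathbf EX=o(1)$ to (4.2). For $D\ge1$, the row must be orthogonal to $z-z'$ and $z+z'$, one of which has exactly $D$ nonzero entries. Exposing these $D$ places first, we get

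$$P(z')\le\beta_D\beta_{k-D}\le1.1\,\beta_D\,\beta .$$

At most $2\binom nD2^D$ vectors have a given $D$. By Lemma 2, this class contributes $o(1)$.

*Second class: $D>n/20$, and $n_1<n/10$ or $|\rho|>1/2$.* Here either $n_1,n_2$ or $n_3,n_4$ both exceed $n/80$. Once the other signs are fixed, the two equations prescribe the signed sum over each of these two groups. Hence $P(z')=O(\beta^2)$ and $(P(z')/\beta^2)^s\le2^{o(n)}$.

A uniform $z'$ is a random permutation of $z$. The mean of $n_1$ is $(2/9+o(1))n$, and that of $k\rho$ is 0. By Azuma's inequality, each of them deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(32n)}$. So this class contains an exponentially small fraction of the $z'$, and contributes $o(1)$.

*Third class: $n_1\ge n/10$ and $|\rho|\le1/2$.* Since $k$ is even, Fourier inversion gives

$$P(z')=\frac1{\pi^2}\iint_{[-\pi/2,\pi/2]^2}\cos^{n_1}u\,\cos^{n_2}v\,\cos^{n_3}(u+v)\,\cos^{n_4}(u-v)\,du\,dv .$$

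Where $|u|,|v|\le\pi/4$ we apply $0\le\cos t\le e^{-t^2/2}$ to each factor. Elsewhere the integrand has absolute value at most $2^{-n/20}$. Therefore

$$P(z')\le\frac{2}{\pi k\sqrt{1-\rho^2}}+2^{-n/20}\le\beta^2e^{\rho^2}\big(1+O(1/n)\big).$$

As $s=o(n)$, we get $(P(z')/\beta^2)^s\le(1+o(1))e^{s\rho^2}$. The tail bound for $k\rho$ shows that the mean of $e^{s\rho^2}$ tends to 1. This proves (4.2). ∎

## § 5. The difficulty of decoding random weighings

We use the following form of Regev's hypothesis [12].

**Hypothesis (LWE).** *Let $\kappa\to\infty$, let $q$ be a power of two with $\kappa^2\le q\le\kappa^{O(1)}$, and let $m\le\kappa^{O(1)}$. Let $L\in\mathbb Z_q^{m\times\kappa}$, $t\in\mathbb Z_q^\kappa$ and $u\in\mathbb Z_q^m$ be uniform. Let the entries of $\xi\in\mathbb Z^m$ be normal variables of mean 0 and standard deviation $\kappa$, rounded to integers. All these choices are independent. Then circuits of polynomial size distinguish $(L,Lt+\xi)$ from $(L,u)$ only with advantage $\kappa^{-\omega(1)}$.*

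By [12] and [13], if this failed, quantum circuits of polynomial size could approximate the length of the shortest vector of every $\kappa$-dimensional lattice within a polynomial factor, for infinitely many $\kappa$.

**Theorem 5.** *Assume the LWE hypothesis. Fix $0\le\alpha<1/2$ and*

$$c>\frac{\pi e}{32}\,4^{H(2\alpha(1-\alpha))}. \tag{5.1}$$

*Let $M$ be a uniformly random matrix with at most $S(c)$ rows, and let $x$ be uniform. Any polynomial-time algorithm, given $M$ and the answers of either problem, returns a vector within Hamming distance $\alpha n$ of $x$ with probability tending to 0.*

The case $\alpha=0$, together with Theorem 3, gives the range (1.3). Moreover, the right side of (5.1) is below $\pi e/8$ for every $\alpha<1/2$. So there is a range in which $x$ is determined, and yet one cannot efficiently classify even 51 per cent of the coins correctly.

The plan of the proof is to replace the matrix by an indistinguishable one which loses information. This idea is due to Peikert and Waters [14] and to Goldwasser, Kalai, Peikert and Vaikuntanathan [15]. Binary expansion of residues is also standard in lattice cryptography [16], and related hardness results for real Gaussian matrices are in [17]. What has to be shown here is that the loss survives in the exact integer answers, which also reveal all the carries, and that it is large enough to cross the threshold of Theorem 3.

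**Proof of Theorem 5.** Choose $\alpha'$ and $\eta$ with

$$2\alpha(1-\alpha)<\alpha'<\tfrac12,\qquad H(\alpha')<\eta<1,\qquad c>\frac{\pi e}{32}4^\eta .$$

Let $K$ be a large integer and $\delta>0$ a small constant. Put

$$\kappa=\lfloor\sqrt n\rfloor,\quad b=K\lceil\log n\rceil,\quad q=2^b,\quad s_0=\Big\lceil\frac{2\eta n}{\log n}\Big\rceil,\quad m=\Big\lceil\frac{S(c)-s_0}{b}\Big\rceil .$$

An algorithm may ignore rows, so we may suppose that $s=s_0+mb$. Then $s\le S(c)+b$ and $mb=(1-\eta+o(1))s$. We give the algorithm $M$, $|x|$ and $Mx$, which covers both problems.

Define a second random matrix $M^*$. Its first $s_0$ rows are uniform. For the other rows choose one uniform $L\in\mathbb Z_q^{m\times\kappa}$ and, for each column $j$, independent vectors $t_j,\xi_j$ as in the hypothesis. The last $mb$ entries of column $j$ are the binary digits of the $m$ residues $Lt_j+\xi_j \bmod q$.

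If these residues were uniform, we should obtain the uniform matrix $M$. Replacing them one column at a time, we see that a test distinguishing $M$ from $M^*$ with advantage $\Delta$ gives an LWE test with advantage $\Delta/n$. By the hypothesis, every polynomial-time test accepts $M$ and $M^*$ with probabilities differing by $o(1)$.

Consider the following test. Draw a uniform $x$, compute the answers, and run the algorithm. Accept if its output is within distance $\alpha n$ of $x$ and

$$\|W\varepsilon\|^2\le(1+\delta)ns. \tag{5.2}$$

For the uniform matrix, (5.2) holds with probability tending to 1. So it suffices to show that the test accepts $M^*$ with probability $o(1)$.

With probability tending to 1, all entries of all the $\xi_j$ are at most $n$ in absolute value. Fix such an $M^*$. We count the possible pairs $(|x|,y)$, where $y=M^*x$, for which (5.2) holds.

Define a homomorphism $g:\mathbb Z^s\to\mathbb Z_q^m$ as follows. Ignore the first $s_0$ coordinates, and combine each of the $m$ groups of $b$ remaining coordinates with the coefficients $1,2,\dots,2^{b-1}$. Then

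$$g(y)=L\sum_jx_jt_j+\sum_jx_j\xi_j ,$$

so $g(y)$ takes at most $q^\kappa(2n^2+1)^m$ values.

For integer vectors $y$ with the same value of $g$, the boxes

$$y+[0,1)^{s_0}\times[0,2)^{mb}$$

are disjoint. Indeed, an overlap would give two different strings of $mb$ binary digits representing the same $m$ residues. Each box has volume $2^{mb}$.

By (1.4) and (5.2), for given $|x|$ the vector $y$ lies in a fixed ball of radius $\frac14\sqrt{(1+\delta)ns}$. Its box lies in the concentric ball whose radius is larger by $2\sqrt s$. By (c), the number of pairs is at most

$$(n+1)\,q^\kappa(2n^2+1)^m\,2^{-mb}\Big((1+2\delta)\frac{\pi en}8\Big)^{s/2}\le\Big((1+3\delta)\,64^{1/K}\,4^\eta\,\frac{\pi en}{32}\Big)^{s/2}. \tag{5.3}$$

Here we used $q^\kappa=2^{o(s)}$ and $(2n^2+1)^m\le2^{3s/K}$. Since $(cn)^{s/2}\le2^{n+O(\log^2n)}$, the bound (5.3) is $o(2^n)$ for large $K$ and small $\delta$.

Call $x$ *isolated* if it has no companion within distance $\alpha'n$ with respect to the first $s_0$ rows. These rows are uniform, so by Lemma 3 a random $x$ is isolated with probability tending to 1.

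Fix the internal random choices of the algorithm and one pair $(|x|,y)$. Let $\hat\varepsilon$ be the resulting output, written with signs. Let $\varepsilon^{(1)},\dots,\varepsilon^{(F)}$ be the isolated vectors which give this pair and lie within distance $\alpha n$ of the output. Their mutual distances exceed $\alpha'n$. By Cauchy's inequality,

$$F^2(1-2\alpha)^2n^2\le\Big\langle\hat\varepsilon,\sum_i\varepsilon^{(i)}\Big\rangle^2\le n\big(Fn+F^2(1-2\alpha')n\big).$$

As $(1-2\alpha)^2>1-2\alpha'$, we get $F=O(1)$. By (5.3), the test accepts for only $o(2^n)$ isolated vectors $x$. This proves the theorem. ∎

## § 6. The modified problem with few false coins

Suppose now that exactly $k=\lfloor n^\theta\rfloor$ coins are false, where $0<\theta<1$ is fixed. This is known as quantitative group testing, or the sparse pooled data problem. Put

$$T(c)=\frac{2\log\binom nk}{\log(ck)}\sim\frac{2(1-\theta)}{\theta}\,k .$$

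It is known that, to first order, this many random weighings determine the false coins. The efficient algorithms known for such weighings need order $k\log n$ of them [18, 19].

**Theorem 6.** *Let $x$ be uniform among the vectors with $k$ ones, and let $M$ be a uniformly random $s\times n$ zero-one matrix.*

1. *If $0<c<\pi e/2$ and $s\ge T(c)$, then with probability tending to 1 no other vector $x'$ with $k$ ones satisfies $Mx'=Mx$.*
2. *Assume the LWE hypothesis. If $c>\pi e/8$ and $s\le T(c)$, then any polynomial-time algorithm finds $x$ from $M$ and $Mx$ with probability tending to 0.*

**Proof.** For the first part take $s=\lceil T(c)\rceil$ and a small $\delta>0$. There are $\binom ki\binom{n-k}i$ vectors $x'$ obtained from $x$ by removing $i$ false coins and adding $i$ others. Let $U$ and $U'$ be the sums of the columns of $W$ belonging to the removed and the added coins. Then $Mx'=Mx$ means $U'=U$, which has probability at most $\beta_i^s$.

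For $i\le k/\log^2n$ there are $2^{o(s)}$ such vectors, and $\beta_i^s\le2^{-s}$. For $k/\log^2n<i\le(1-\delta)k$ there are at most $\binom nk^{1-\delta+o(1)}$ of them, and $\beta_i^s\le\binom nk^{-1+o(1)}$. Both ranges contribute $o(1)$.

It remains to consider $i>(1-\delta)k$. Let $W_x$ consist of the $k$ columns of $W$ belonging to $x$. A random $s\times k$ sign matrix has operator norm $O(\sqrt s+\sqrt k)$ with probability tending to 1 [20, Theorem 4.4.5]. So we may fix a $W_x$ whose norm is at most $C\sqrt s$, with $C$ depending only on $\theta$, and for which $\|W_x\mathbf 1\|^2\ge(1-\delta)ks$. Every $U$ in question then satisfies

$$\|U\|\ge\big(\sqrt{1-\delta}-C\sqrt\delta\big)\sqrt{ks}.$$

Comparing consecutive binomial coefficients shows that a sum of $i$ random signs equals $u$ with probability at most $\beta_i\exp\big(-\frac{u^2-1}{2(i+1)}\big)$. Since $U'$ is independent of $W_x$,

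$$\mathbf P(U'=U)\le\beta_i^s\exp\Big(-\frac{\|U\|^2-s}{2(i+1)}\Big)\le(c'k)^{-s/2},$$

where $c'\to\pi e/2$ as $\delta\to0$. Choose $\delta$ so that $c'>c$. There are at most $\binom nk\le(ck)^{s/2}$ vectors $x'$, and the first part follows.

For the second part construct $M^*$ as in § 5, with

$$\kappa=\lfloor\sqrt k\rfloor,\quad b=K\lceil\log n\rceil,\quad s_0=0,\quad m=\lceil T(c)/b\rceil,\quad s=mb .$$

Since $n$ is polynomial in $\kappa$, the matrices $M$ and $M^*$ are again indistinguishable. Let the test accept if the algorithm returns $x$ and $\|Wx\|^2\le(1+\delta)ks$. For the uniform matrix this inequality holds with probability tending to 1. It places the answer vector $\frac12(k\mathbf 1+Wx)$ in a fixed ball of radius $\frac12\sqrt{(1+\delta)ks}$.

The argument leading to (5.3) shows that, with probability tending to 1, the matrix $M^*$ gives at most

$$q^\kappa(2n^2+1)^m\Big((1+2\delta)\frac{\pi ek}{8}\Big)^{s/2}$$

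different answer vectors in this ball. For large $K$ and small $\delta$ this is $o\big(\binom nk\big)$. With its internal choices fixed, the algorithm is correct for at most one $x$ per answer vector. Hence the test accepts $M^*$, and therefore also $M$, with probability $o(1)$. ∎

## Summary

To identify a uniformly random set of false coins among $n$ with any fixed probability $0<p<1$, one needs $2n/(\log_2(\pi en/8)+o(1))$ weighings chosen in advance. A randomized scheme attains this number with polynomial-time decoding. Uniformly random weighings attain it too. Under the LWE hypothesis, however, their answers cannot be decoded in polynomial time when there are at most $2n/\log_2(cn)$ of them, for any fixed $c>\pi e/32$. A similar conditional gap holds for $n^\theta$ false coins. To identify every set of false coins, uniformly random weighings need $n\log_29/(\log_2(\pi n/3)+o(1))$ rows, and this threshold has bounded width.
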